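# Checking a Principal Component under Differential Privacy: Optimal Rates and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of checking a proposed principal component from $n$ i.i.d. Gaussian samples in $d$ dimensions under $\varepsilon$-differential privacy. The goal is an upper confidence bound on the error of the proposal that is small when the proposal is correct. With a constant relative eigengap, recomputing the component privately resolves angles of order $\sqrt{d/n}+d/(\varepsilon n)$. We show that once $n\gtrsim d$, the optimal resolution is $d^{1/4}/\sqrt n+d^{1/4}/(\varepsilon^{1/2}n^{3/4})+1/(\varepsilon n)$, up to logarithmic factors. We give a polynomial-time algorithm that attains this rate for $\varepsilon\ge n^{-1/2}$, where privacy is free. For smaller $\varepsilon$ and $n\le d^2$, it pays one more term, $\min\{(\varepsilon n)^{-1/2},\,d^{1/4}\varepsilon^{-3/4}n^{-7/8}\}$, and we prove a matching low-degree lower bound. This is evidence that privately checking a principal component has a statistical–computational gap, although privately finding one does not.

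## 1 Introduction

The cost of finding a principal component under differential privacy (DP) is well understood. For Gaussian data with a constant relative eigengap, the DP-PCA algorithm of Liu, Kong, Jain and Oh [1] returns a vector $w$ with $\sin(w,v_1)=\tilde O(\sqrt{d/n}+d/(\varepsilon n))$, where $v_1$ is the top eigenvector. It runs in polynomial time, and its rate is nearly optimal [1, 2].

The learning rates of DP-PCA depend on unknown quantities. Section 5 of [1] therefore proposes to try many schedules and evaluate $\sin(w,v_1)$ privately for each output, but it gives no procedure for this evaluation. The same need arises when a direction learned from public data is to be used on a sensitive population. Since $v_1$ is unknown, the quantity to be evaluated is not an average of per-sample losses. This raises the question: *how small an error can be privately certified, and can it be done efficiently?*

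The table gives the answer as the number of samples needed for accuracy $\alpha$. It assumes a constant relative eigengap and omits logarithmic factors.

| Task | Samples |
|---|---|
| Finding [1, 2] | $\frac d{\alpha^2}+\frac d{\alpha\varepsilon}$ |
| Checking (Theorems 3.2 and 5.2) | $N:=d+\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}$ |
| Checking in polynomial time, for $n\le d^2$ (Theorems 5.1 and 5.3) | $N+\min\big\{\frac1{\alpha^2\varepsilon},\frac{d^{2/7}}{\alpha^{8/7}\varepsilon^{6/7}}\big\}$ |

The second row is tight unconditionally. At constant accuracy, checking takes $d+1/\varepsilon$ samples where finding takes $d/\varepsilon$. In the third row the upper bound is unconditional, and the lower bound on running time rests on a low-degree hypothesis stated in Section 5.

Section 2 sets up the problem. Section 3 gives a statistically optimal certifier that takes exponential time, and Section 4 explains the two obstacles to making it efficient. Section 5 presents the efficient certifier and the lower bounds. Section 6 describes the main tool, a degree-six sum-of-squares certificate for sums of small subsets of Gaussian vectors.

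**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $p\circ q$ for the entrywise product, and $|r|=\sum_ir_i$ for a nonnegative vector. The letters $c,C$ denote positive universal constants that may change between lines. With $R$ as in Assumption 1 below, let
$$\eta=\frac1{\varepsilon n},\qquad L=\log(1000nR),\qquad K=2\lceil12L/\varepsilon\rceil .$$
We take $\varepsilon\in(0,1]$, so $K/n\le26L\eta$. The notation $\tilde O$ hides powers of $L$. Our two rates are
$$\alpha_{\rm stat}^2=\frac{\sqrt d}n+\eta\sqrt{\frac dn}+\eta^2,\qquad \alpha_{\rm poly}^2=\alpha_{\rm stat}^2+\eta\,\rho(\eta),$$
where
$$\rho(x)=\min\Big\{1,\;x\sqrt d,\;\sqrt x\,(1+d^2/n)^{1/4}\Big\}.$$

## 2 Problem formulation and background on DP

**Assumption 1.** The samples $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ of $\Sigma$ satisfy:

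- **A.1.** $\lambda_2\le(1-1/\kappa)\lambda_1$ for a known $\kappa\ge2$.
- **A.2.** $1\le\lambda_1\le R$ for a known integer $R\ge2$.

The candidate $w$ is a public unit vector, independent of the samples. We write $s=\sin(w,v_1)$.

**Definition 2.1.** A *certifier with resolution $\alpha$* maps $(x_1,\dots,x_n,w)$ to a number $\hat s$. For every $w$ and every $\Sigma$ satisfying Assumption 1, we require $\Pr(\hat s\ge s)\ge0.9$. When $w=v_1$, we also require $\Pr(\hat s\le\alpha)\ge0.9$.

Our lower bounds use only these two requirements. Our algorithms satisfy the stronger bound $\hat s\le12\kappa s+\alpha$ for every $w$.

### 2.1 The residual bound

Let $a=w^\top\Sigma w$ be the Rayleigh quotient and $h=\Sigma w-aw$ the residual. Define
$$y_i=\langle w,x_i\rangle,\qquad g_i=\operatorname{sign}(y_i)\,(x_i-y_iw),\qquad\mu=\mathbb Eg_i .$$
Part (i) of the next lemma is the classical residual bound [3].

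**Lemma 2.2.**

(i) We have $\lambda_1-a\le\lambda_1s^2$ and $(a-\lambda_2)s\le\|h\|\le\lambda_1s$.

(ii) We have $g_i=t_ib+\xi_i$. Here $b=h/\sqrt a$ satisfies $\|b\|^2\le\lambda_1$, $t_i$ is the absolute value of a standard normal, and $\xi_i$ is an independent centered Gaussian with covariance at most $\lambda_1\mathbf I$. In particular, $\|\mu\|^2=2\|h\|^2/(\pi a)$.

It therefore suffices to estimate three numbers: $\lambda_1$, $a$ and $\|\mu\|^2$. The first two are needed because every eigenvector has zero residual.

### 2.2 Background on differential privacy

Two datasets of size $n$ are *neighboring* if they differ in at most one sample. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP [4] if $\Pr(\mathcal A(X)\in E)\le e^\varepsilon\Pr(\mathcal A(X')\in E)+\delta$ for all neighboring $X,X'$ and all events $E$. We write $\varepsilon$-DP when $\delta=0$. Privacy must hold on all datasets, Gaussian or not.

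A *ladder* assigns to each dataset $X$ numbers $\phi_X(0),\dots,\phi_X(K/2)$ such that
$$\phi_{X'}(j+1)\le\phi_X(j)\quad\text{for all neighboring }X,X'.\tag{1}$$
Taking $X'=X$ shows that a ladder is nonincreasing. We release it with a version of the shifted inverse mechanism [5], analyzed in Appendix B.

**Lemma 2.3.** For every ladder there is an $(\varepsilon/3)$-DP mechanism $\mathrm{Release}(\phi)$, with output $t\in[0,R]$, that has the following property. If $\theta\in[0,R]$ and $\theta-e\le\phi_X(K/2)\le\phi_X(0)\le\theta+e$, then $|t-\theta|\le e+2/n$ with probability $0.998$. The mechanism needs the ladder values only to accuracy $1/(2nK)$, and then runs in time $\mathrm{poly}(K,L)$.

### 2.3 Comparisons with existing results

We know of no earlier treatment of private certification for PCA. Recent private PCA algorithms remove the eigengap or handle higher rank [6, 7, 8]. Any method that first releases an estimate of $v_1$ still pays the $d/(\varepsilon n)$ cost of estimation.

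The closest work is Narayanan's private Gaussian mean testing [9]. He shows that the optimal separation for that problem is $\tilde\Theta(\alpha_{\rm stat})$, so the form of our statistical rate is due to him. His polynomial-time tester has squared separation $\tilde O(\sqrt d/n+\eta^2\sqrt d)$, which corresponds to the entry $x\sqrt d$ in $\rho$. The other two entries improve on it by polynomial factors when $d\le n\le d^2$ and $\varepsilon$ is polynomially smaller than $n^{-1/2}$.

A mean tester alone does not give a certifier, because $\lambda_1$ is also needed. The eigenvalue estimator of [1] uses $\tilde O(d/\varepsilon)$ samples, and that of [10] saves a factor $t$ at a cost of $e^{O(t)}$ in time. Either would dominate our sample complexity for small $\varepsilon$, so we obtain $\lambda_1$ from a ladder as well.

## 3 First attempt: an optimal but inefficient certifier

For weights $p\in[0,1]^n$, define
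$$f_1(p)=\frac1n\Big\|\sum_ip_ix_ix_i^\top\Big\|,\qquad f_2(p)=\frac1n\sum_ip_iy_i^2,$$
$$f_3(p)=\frac1{n^2}\Big(\Big\|\sum_ip_ig_i\Big\|^2-\sum_ip_i\|g_i\|^2\Big).$$
At $p=\mathbf1$ these estimate $\lambda_1$, $a$ and $\|\mu\|^2$. Each is convex in $p$, and none depends on a sample whose weight is zero.

Let $\mathcal W_j=\{p\in[0,1]^n:|\mathbf1-p|\le j\}$, and set
$$\phi^f_X(j)=\min_{p\in\mathcal W_j}\ \max_{r\in\{0,1\}^n,\ |r|\le K-j}f\big(p\circ(\mathbf1-r)\big).\tag{2}$$
One player deletes weight $j$ to lower the statistic, and another then deletes $K-j$ samples to raise it. This is a fractional form of the monotonization in [11].

**Lemma 3.1.** For each $f\in\{f_1,f_2,f_3\}$, $\phi^f$ is a ladder.

> **Algorithm 1: Private certifier**
>
> Input: samples, $w$, $\kappa$, $R$, $\varepsilon$, and a slack $\tau>0$.
>
> 1. If $8\kappa\sqrt\tau\ge1$, return $1$.
> 2. Set $\hat\lambda\gets\max\{1,\mathrm{Release}(\phi^{f_1})\}$ and $\hat a\gets\mathrm{Release}(\phi^{f_2})$.
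> 3. Set $\hat q\gets\mathrm{Release}(\phi^{f_3})$.
> 4. If $\hat a<(1-\frac1{2\kappa})\hat\lambda$, return $1$.
> 5. Return $\min\big\{1,\,8\kappa(\hat q/\hat\lambda+\tau)^{1/2}\big\}$.

**Theorem 3.2.** There is a universal constant $C_0$ such that Algorithm 1 with $\tau=C_0L^4\alpha_{\rm stat}^2$ is $\varepsilon$-DP and has the following guarantee. Under Assumption 1, if $n\ge C_0\kappa^2d$, then with probability $0.9$,
$$s\le\hat s\le12\kappa\,(s+\sqrt\tau).\tag{3}$$
In particular, its resolution is $\tilde O(\kappa\,\alpha_{\rm stat})$.

We prove Lemma 3.1 in Appendix B and the theorem in Appendix D.

## 4 Two remaining challenges

The statistics $f_1$ and $f_2$ increase with the weights. For them the maximum in (2) is attained at $r=0$, and the ladder is a convex program. The difficulty lies in $f_3$.

**First challenge: the inner problem maximizes a convex quadratic over sparse vectors.** An arbitrary approximation algorithm will not do, because privacy requires (1) on every dataset. We use a relaxation whose feasible set is independent of the data and closed under one further deletion. Such a relaxation preserves both (1) and convexity in $p$.

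**Second challenge: a few samples can hide a residual.** Accuracy now depends on what the relaxation can prove about small subsets of the data. The following example limits what we can hope for.

**Example 4.1 (A hidden direction).** Let $w=e_1$ and $\nu=1-1/\kappa$. Write $x=(y,\sqrt\nu\,z)$ with $z\in\mathbb R^{d-1}$. Under $P_0$ the pair $(y,z)$ is standard normal, so $w=v_1$. For a unit vector $u\in\mathbb R^{d-1}$, the law $P_u$ differs from $P_0$ only in that
$$\langle u,z\rangle\mid y\ \sim\ \mathcal N(\beta y,\,1-\Delta).$$
The correlation $\beta$ rotates the top eigenvector, and $\Delta$ removes variance along $u$.

Now move an $\eta$ fraction of the samples to distance about $\sqrt{\Delta/\eta}$ along $u$. This restores the variance and can cancel a correlation as large as $\sqrt{\eta\Delta}$. A private algorithm barely reacts to so few changes, so it must reject the modified data too. When $u$ is random, the first moments that reveal the modification are of order four.

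## 5 Private certification in polynomial time

Consider polynomials in $r_1,\dots,r_n$ modulo the relations $r_i^2=r_i$. Let $\mathcal S_k$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most six such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0\ \ (\deg q\le3),\qquad\tilde{\mathbb E}\big[(k-|r|)q^2\big]\ge0\ \ (\deg q\le2).$$
These are the degree-six pseudo-expectations for deleting at most $k$ samples. Define
$$\psi_X(j)=\min_{p\in\mathcal W_j}\ \max_{\tilde{\mathbb E}\in\mathcal S_{K-j}}\tilde{\mathbb E}f_3\big(p\circ(\mathbf1-r)\big).\tag{4}$$

> **Algorithm 2: Efficient private certifier**
>
> Run Algorithm 1 with $\psi$ in place of $\phi^{f_3}$ and with $\tau=C_0L^4\alpha_{\rm poly}^2$.

**Theorem 5.1.** For a large enough universal constant $C_0$, Algorithm 2 is $\varepsilon$-DP and runs in polynomial time. Under Assumption 1, if $n\ge C_0\kappa^2d$, it satisfies (3) with probability $0.9$. In particular, its resolution is $\tilde O(\kappa\,\alpha_{\rm poly})$.

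We sketch the proof in Section 6.1 and give it in full in Appendices B, D and E.

**Statistical optimality.** The next theorem matches Theorem 3.2 in $n$, $d$, $\varepsilon$ and $\kappa$, including the condition on $n$. It holds under approximate DP. Both lower bounds in this section are proved in Appendix C.

**Theorem 5.2 (Lower bound).** Let $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-DP certifier has resolution at least $c\min\{1,\kappa\,\alpha_{\rm stat}\}$. If $n\le c\kappa^2d$, then no certifier, private or not, has resolution below $1$.

For $\varepsilon\ge n^{-1/2}$, both $\alpha_{\rm stat}$ and $\alpha_{\rm poly}$ are $\Theta(d^{1/4}/\sqrt n)$. The proof of that term of the lower bound does not use privacy. In this range Algorithm 2 therefore matches the best non-private certifier, up to logarithmic factors.

**The cost of polynomial time.** For smaller $\varepsilon$, Example 4.1 accounts for the extra term in $\alpha_{\rm poly}$.

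**Theorem 5.3 (Low-degree lower bound).** Let $n\ge40$, $1/n\le\varepsilon\le n^{-1/2}$, $\delta\le\varepsilon$ and $D\ge C$. Put $\rho_\kappa=\min\{1/\kappa,\ \sqrt{\eta d}/n^{1/4}\}$ and $\mathbb P=P_0^n$. There is an explicit distribution $\mathbb Q$ on datasets with two properties.

(i) Every $(\varepsilon,\delta)$-DP certifier with resolution
$$\alpha\le c\min\Big\{1,\ \kappa\sqrt{\frac{\eta\rho_\kappa}{D\log n}}\Big\},$$
run with $w=e_1$, satisfies $\mathbb P(\hat s\le\alpha)-\mathbb Q(\hat s\le\alpha)\ge1/2$.

(ii) Every polynomial $F$ of degree at most $D$ in the dataset satisfies
$$|\mathbb E_{\mathbb Q}F-\mathbb E_{\mathbb P}F|\le\frac CD\sqrt{\operatorname{Var}_{\mathbb P}F}.$$

Theorem 5.3 is unconditional. Turning it into a statement about running time requires the *low-degree hypothesis* [12] for this pair of distributions. The hypothesis says that, for $D=\lceil\log^2n\rceil$ and $n$ polynomial in $d$, property (ii) rules out polynomial-time tests with constant advantage. It is an unproved assumption.

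**Corollary 5.4.** Let $\kappa=O(1)$ and $C_0\kappa^2d\le n\le d^2$. Under the low-degree hypothesis, the best resolution of a polynomial-time $\varepsilon$-DP certifier is $\tilde\Theta(\min\{1,\alpha_{\rm poly}\})$.

Indeed, $\rho(\eta)\le2\kappa\rho_\kappa$ when $n\le d^2$, and outside the range $1/n\le\varepsilon\le n^{-1/2}$ Theorem 5.2 suffices. For example, at $n=d^{3/2}$ and $\varepsilon=d^{-5/4}$, the optimal resolution is $\tilde\Theta(d^{-1/4})$ and the polynomial-time resolution is $\tilde\Theta(d^{-1/8})$.

**Choosing among candidates.** Suppose $m\ge2$ candidates were computed from separate data, as in a learning-rate search. Split the validation sample into $O(\log m)$ parts, each of size at least $C_0\kappa^2d$. Certify every candidate on every part with budget $\varepsilon/m$, and choose the smallest median certificate.

This is $\varepsilon$-DP by composition, and with probability $0.9$ all the medians satisfy (3). If $m\le\varepsilon\sqrt n$, the chosen candidate has error at most $12\kappa$ times the best error, plus $\tilde O(\kappa d^{1/4}/\sqrt n)$.

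## 6 Certifying that small subsets have small sums

Write $P\sqsubseteq Q$ if $Q-P=\sigma_0+(K-|r|)\sigma_1$ modulo $r_i^2=r_i$, where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials of degree at most three and two, respectively. In that case $\tilde{\mathbb E}P\le\tilde{\mathbb E}Q$ for all $\tilde{\mathbb E}\in\mathcal S_K$.

**Theorem 6.1.** Let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(0,\mathbf I_d)$, with $d\le n$ and $K\le n$. With probability $0.99$,
$$\Big\|\sum_ir_iz_i\Big\|^2\ \sqsubseteq\ CL\,Kn\Big(\sqrt{d/n}+\rho(K/n)\Big).$$

The proof, in Appendix E, bounds the spectral norm of $\sum_ir_iz_iz_i^\top$. Diakonikolas, Hopkins, Pensia and Tiegel [13] introduced certificates for this quantity and identified the threshold $n\approx(K/n)^2d^2$. They use high Schatten norms and lose an arbitrarily small power of $d$. Our certificate has degree six and loses only logarithmic factors.

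The idea is to split the coordinates in two, square the resulting cross block, and bound the terms with a repeated sample in spectral norm. Only the remainder is bounded in Frobenius norm. It is governed by a Gaussian matrix chaos whose flattenings can be read off directly.

### 6.1 Proof sketch of Theorem 5.1

Expanding the square gives
$$n^2f_3(\mathbf1-r)=\ell(r)+\Big\|\sum_ir_ig_i\Big\|^2,\tag{5}$$
where $\ell$ is affine. Standard concentration shows that $\ell(r)/n^2$ is close to $\|\mu\|^2$ whenever $|r|\le K$. Since $\ell$ is affine, the same holds under every pseudo-expectation.

The last term in (5) is nonnegative, which bounds the bottom of the ladder. Theorem 6.1 bounds the top. Lemma 2.3 then gives an estimate of $\|\mu\|^2$, and Lemma 2.2 turns it into a certificate.

## 7 Discussion

We determined the optimal resolution for privately checking a principal component, up to logarithmic factors. For a constant eigengap and $n\le d^2$, we also determined the polynomial-time resolution, conditionally on the low-degree hypothesis. The two differ only when $\varepsilon<n^{-1/2}$. This is the regime in which groups of $\sqrt n$ records are protected at a constant privacy level.

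Several questions remain. The computational bounds can differ by a factor of order $\sqrt\kappa$, and they need not match for $n>d^2$. The factor $12\kappa$ multiplying $s$ in (3) comes from the residual bound, and we do not claim that it is optimal. Theorem 6.1 uses Gaussianity, and we have not treated the general matrix model of [1]. Finally, the program (4) is large, so a practical certifier with the same guarantee would be useful.

# Appendix

## A Related work

**Testing.** Non-private tests for a principal direction go back to Anderson [14]; see [15] for high dimensions. The term $\eta\sqrt{d/n}$ also appears in mean testing with an $\eta$ fraction of adaptive corruptions [16].

**Privacy from stability.** The mechanisms of [5, 11] search over subsets of the data and take exponential time in general. Sum-of-squares scores of low sensitivity are used for private estimation in [17]. The ladder (4) combines these two ideas. Minimizing a top eigenvalue over reweightings, as we do for $f_1$, is familiar from robust PCA [18].

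**Lower bounds.** Georgiev and Hopkins [19] showed that hardness of robust estimation transfers to private estimation. Our hard instance follows the moment-matching method of [20], in the conditional form used for regression in [21]. Related bounds for small corruption rates appear in [13]. Theorem 5.2 uses the coupling principle of [22], with Marton's inequality in place of an explicit coupling.

## B Ladders, privacy and running time

**Proof of Lemma 2.3.** Let $\zeta=1/(nK)$. Compute each $\phi_X(j)$ deterministically to accuracy $\zeta/2$, and subtract $j\zeta$. The new values still satisfy (1) and lie within $1/n$ of the original ones.

Round each value to the nearest point of $\mathcal T=\{0,1/n,\dots,R\}$, and call the result $\bar\phi_X(j)$. Rounding is monotone, so (1) is preserved. All rounded values lie within $e+2/n$ of $\theta$.

By (1), the score
$$\mathrm{sc}_X(t)=\min\big\{\#\{j:\bar\phi_X(j)\ge t\},\ \#\{j:\bar\phi_X(j)\le t\}\big\}$$
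changes by at most one between neighbors. Sample $t\in\mathcal T$ with probability proportional to $\exp(\varepsilon\,\mathrm{sc}_X(t)/6)$. This is the exponential mechanism, and it is $(\varepsilon/3)$-DP [4].

A median of the rounded values has score at least $K/4$, and points outside their range have score zero. The output therefore leaves that range with probability at most $(nR+1)e^{-\varepsilon K/24}\le0.002$. The score is constant on $O(K)$ intervals, which gives the running time. ∎

**Proof of Lemma 3.1.** Let $X,X'$ agree outside position $i$, and let $p$ attain $\phi^f_X(j)$. Setting $p_i$ to zero gives $p'\in\mathcal W_{j+1}$. Given $r'$ with $|r'|\le K-j-1$, setting $r'_i$ to one gives $r$ with $|r|\le K-j$.

The vectors $p'\circ(\mathbf1-r')$ and $p\circ(\mathbf1-r)$ are equal and vanish at $i$. So $f$ takes the same value at this vector on $X'$ and on $X$, and that value is at most $\phi^f_X(j)$. ∎

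**The map $\psi$ is a ladder.** Choose $p,p'$ in the same way. Given $\tilde{\mathbb E}'\in\mathcal S_{K-j-1}$, define $\tilde{\mathbb E}q=\tilde{\mathbb E}'\bar q$, where $\bar q$ is $q$ with $r_i$ replaced by $1$. This functional is nonnegative on squares. For $\deg q\le2$,
$$\tilde{\mathbb E}\big[(K-j-|r|)q^2\big]=\tilde{\mathbb E}'\big[(K-j-1-|r|)\bar q^2\big]+\tilde{\mathbb E}'\big[(r_i\bar q)^2\big]\ge0 .$$
Hence $\tilde{\mathbb E}\in\mathcal S_{K-j}$. The objective at $(X',p',\tilde{\mathbb E}')$ equals the objective at $(X,p,\tilde{\mathbb E})$, which proves (1).

Line 1 of the algorithms does not use the data. Both algorithms are therefore $\varepsilon$-DP, by composition of three releases.

**Running time.** If line 1 does not return, then $K\le n$ for large $C_0$. The sets $\mathcal S_{K-j}$ are semidefinite-representable with size $n^{O(1)}$, and all their moments lie in $[-1,1]$. Since $K-j\ge6$, each contains the evaluations at the Boolean points with $|r|\le6$. These span a full-dimensional simplex, because their moment vectors form a unitriangular matrix. The ellipsoid method [23] thus computes the inner maximum in (4) to any given accuracy in polynomial time.

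For each $\tilde{\mathbb E}$, the objective is a positive semidefinite quadratic form in $p$ plus a linear term. The maximum is therefore convex in $p$, and a second use of the ellipsoid method computes $\psi_X(j)$. The ladders for $f_1$ and $f_2$ are ordinary convex programs. ∎

## C Lower bounds

We use the family of Example 4.1. Let $d'=d-1\ge d/2$, let $u,u'$ be independent uniform unit vectors in $\mathbb R^{d'}$, and let $\varrho=\langle u,u'\rangle$.

**Lemma C.1.** If $\beta\ge0$, $\Delta<1$ and $0\le\Delta-\beta^2\le1/\kappa$, then $P_u$ satisfies Assumption 1 and $\sin(e_1,v_1)\ge\frac14\min\{1,\kappa\beta\}$.

*Proof.* On the span of $e_1$ and $u$, the covariance is
$$\begin{pmatrix}1&\sqrt\nu\beta\\ \sqrt\nu\beta&\nu(1-\Delta+\beta^2)\end{pmatrix},$$
and on the complement it is $\nu\mathbf I$. Hence $\lambda_1\in[1,2]$ and $\lambda_2\le\nu$. The angle $\vartheta$ between $e_1$ and $v_1$ satisfies
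$$\tan2\vartheta=\frac{2\sqrt\nu\beta}{1/\kappa+\nu(\Delta-\beta^2)}\ge\frac{\kappa\beta}{\sqrt2},$$
which gives the claim. ∎

Fix a certifier with resolution $\alpha$, and let $\Psi(X)=\Pr(\hat s(X,e_1)\le\alpha)$. If $\alpha<\frac14\min\{1,\kappa\beta\}$, then
$$\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q_0}\Psi\ge0.8,\qquad\text{where }\mathbb P=P_0^n,\quad\mathbb Q_0=\mathbb E_uP_u^n.\tag{6}$$
For neighboring datasets, privacy gives $\Psi(X')\ge e^{-\varepsilon}(\Psi(X)-\delta)$. When $\delta\le\varepsilon$, it follows that $\Psi$ is $2\varepsilon$-Lipschitz in Hamming distance.

### C.1 Proof of Theorem 5.2

Take $\Delta=\beta^2\le1/4$. We first show that
$$\mathrm{KL}:=\mathrm{KL}(\mathbb Q_0\|\mathbb P)\le\min\{n\beta^2,\ 3n^2\beta^4/d'\}.\tag{7}$$
Convexity gives $\mathrm{KL}\le-\frac n2\log(1-\beta^2)\le n\beta^2$. If $n\beta^4>d'/8$, then $n\beta^2>d'/2$, and the second bound follows from the first.

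Otherwise, we use Mehler's formula, which gives $\mathbb E_{P_0}[\frac{dP_u}{dP_0}\frac{dP_{u'}}{dP_0}]=(1-\beta^2\varrho)^{-1}$. By Cauchy–Schwarz and Lemma F.4,
$$e^{\mathrm{KL}}\le\mathbb E(1-\beta^2\varrho)^{-n}\le\mathbb Ee^{n\beta^2\varrho+n\beta^4\varrho^2}\le e^{n^2\beta^4/d'}\Big(1-\frac{4n\beta^4}{d'}\Big)^{-1/4}\le e^{3n^2\beta^4/d'}.$$
This proves (7).

By Pinsker's inequality and Lemma F.3, the left side of (6) is at most
$$\min\Big\{\sqrt{\mathrm{KL}/2},\ \sqrt{2\,\mathrm{KL}/(n\eta^2)}\Big\}.$$
Set $\beta=c\min\{1/\kappa,\alpha_{\rm stat}\}$. Then $\beta^2$ is at most $3c^2$ times one of $\sqrt d/n$, $\eta\sqrt{d/n}$ and $\eta^2$. In these three cases, (7) bounds $\mathrm{KL}$ by $54c^4$, $54c^4n\eta^2$ and $3c^2n\eta^2$, respectively. Each contradicts (6) for small $c$. Hence $\alpha\ge\kappa\beta/4$, which is the first claim.

For the second claim, let $z\sim\mathcal N(0,\mathbf I+\gamma uu^\top)$ be independent of $y$, with $\gamma=\nu^{-2}-1\le6/\kappa$. The top two eigenvalues of the covariance of $x$ are $1/\nu$ and $1$. So Assumption 1 holds and $s=1$.

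Write $z_i=\sqrt\gamma\,\zeta_iu+z_i^0$ with $\zeta$ and the $z_i^0$ standard normal. Let $\Lambda$ be the likelihood ratio of the mixture over $(u,\zeta)$ against $\mathbb P$, keeping only the part with $\|\zeta\|^2\le100n$. Then $\mathbb E_{\mathbb P}\Lambda\ge0.99$. For $n\le c\kappa^2d$,
$$\mathbb E_{\mathbb P}\Lambda^2\le\mathbb E\big[e^{\gamma\varrho\langle\zeta,\zeta'\rangle}\mathbf1\{\|\zeta'\|^2\le100n\}\big]\le\mathbb Ee^{50n\gamma^2\varrho^2}\le1.01 .$$
The total variation distance from $\mathbb P$ is thus at most $\mathbb E_{\mathbb P}|1-\Lambda|\le\sqrt{0.03}$. A resolution below $1$ would require distance at least $0.8$. ∎

### C.2 Proof of Theorem 5.3

**Construction.** Set
$$\eta_0=\eta/10,\qquad\Delta=\rho_\kappa/D,\qquad\sigma=\sqrt{\Delta/\eta_0},\qquad y_0=2\sqrt{\log n},\qquad\beta=c_1\eta_0\sigma/y_0,$$
where $c_1$ is a small constant. Since $\eta_0\sigma=\sqrt{\eta_0\Delta}$, Lemma C.1 applies.

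Consider the law on $\{0,\pm1,\pm2\}$ with mass $\frac12$ at $0$, $\frac16$ at each of $\pm1$, and $\frac1{12}$ at each of $\pm2$. Its first three moments are $(0,1,0)$. It has full support and the Vandermonde system has full rank, so every nearby triple of moments is attained by a law on the same five points.

For $|y|\le y_0$, put $\omega=\beta y/(\eta_0\sigma)\in[-c_1,c_1]$. Choose a variable $O_y$ on those five points with
$$\mathbb EO_y=-(1-\eta_0)\omega,\qquad\mathbb EO_y^2=1-(1-\eta_0)\eta_0\omega^2,\qquad\mathbb EO_y^3=-(1-\eta_0)\eta_0^2\omega^3 .$$
Let $V_y$ equal $\beta y$ with probability $1-\eta_0$, and $\sigma O_y$ otherwise. Its first three moments are $0$, $\Delta$ and $0$.

Define $Q_u$ like $P_u$, but with the following conditional law for $\langle u,z\rangle$ given $y$:

- For $|y|\le y_0$, it is the law of $V_y+\sqrt{1-\Delta}\,N$, with $N$ standard normal.
- For $|y|>y_0$, it is standard normal.

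Set $\mathbb Q=\mathbb E_uQ_u^n$.

**Part (i).** We can couple $P_u$ and $Q_u$ so that they differ with probability at most $\eta_0+2/n^2$. The Lipschitz property gives
$$|\mathbb E_{\mathbb Q}\Psi-\mathbb E_{\mathbb Q_0}\Psi|\le2\varepsilon n(\eta_0+2/n^2)\le0.3 .$$
Since $\beta\ge c\sqrt{\eta\rho_\kappa/(D\log n)}$, the claim follows from (6).

**Part (ii).** Let $H_j$ be the orthonormal Hermite polynomials, and let $a_j(y)=\mathbb E_{Q_u}[H_j(\langle u,z\rangle)\mid y]$. For $|y|>y_0$ these vanish for all $j\ge1$. For $|y|\le y_0$, the Hermite generating function gives
$$\sqrt{j!}\,a_j(y)=\mathbb E\big(V_y+\mathrm i\sqrt\Delta\,N\big)^j .$$
Thus $a_1=a_2=a_3=0$. For $j\ge4$ we have
$$\mathbb E|V_y|^j\le\Delta^{j/2}+\eta_0(2\sigma)^j,\qquad\Delta^{j/2}\le\eta_0\sigma^j,\qquad\mathbb E|N|^j\le e^{j/2}\sqrt{j!}.$$
Hence $|a_j(y)|\le\eta_0(C\sigma)^j$.

Let $\Lambda_D$ be the projection of $d\mathbb Q/d\mathbb P$ onto functions that are polynomials of degree at most $D$ in $z_1,\dots,z_n$, with coefficients depending on $y_1,\dots,y_n$. Recall that $\mathbb E[H_j(\langle u,z\rangle)H_k(\langle u',z\rangle)]=\varrho^j\mathbf1\{j=k\}$. With Lemma F.4, this gives
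$$\mathbb E_{\mathbb P}\Lambda_D^2=\sum_{j_1+\dots+j_n\le D}\mathbb E\varrho^{\,j_1+\dots+j_n}\prod_i\mathbb Ea_{j_i}(y)^2\le\Big(1+\eta_0^2\sum_{j\ge4}\chi^j\Big)^n,$$
where $\chi=C\sigma^2\sqrt{D/d'}$.

Our choice of $\Delta$ gives $\chi\le CD^{-1/2}(n\eta^2)^{-1/4}$. Since $n\eta^2\ge1$ and $D$ is large, $\chi\le1/2$. Therefore
$$\mathbb E_{\mathbb P}\Lambda_D^2\le\exp(2n\eta_0^2\chi^4)\le1+C/D^2 .$$
Finally, $\mathbb E_{\mathbb Q}F-\mathbb E_{\mathbb P}F=\operatorname{Cov}_{\mathbb P}(\Lambda_D,F)$, and Cauchy–Schwarz completes the proof. ∎

## D The analysis of the certifiers

### D.1 Proof of Lemma 2.2

Expand $w$ in an eigenbasis of $\Sigma$. Then $a\ge\lambda_1(1-s^2)$ and $\|h\|\le\|(\Sigma-\lambda_1\mathbf I)w\|\le\lambda_1s$. If $a\ge\lambda_2$, then $\|h\|^2\ge\sum_{j\ge2}(\lambda_j-a)^2w_j^2\ge(a-\lambda_2)^2s^2$. If $a<\lambda_2$, that bound is trivial.

For (ii), Gaussian regression gives $x_i-y_iw=y_ih/a+\xi_i'$ with $\xi'_i$ independent of $y_i$. The two summands have covariances adding up to at most $\lambda_1\mathbf I$. Multiply by $\operatorname{sign}(y_i)$ and use the symmetry of $\xi'_i$. ∎

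### D.2 Proof of utility in Theorems 3.2 and 5.1

If line 1 returns, then (3) is immediate. Otherwise
$$KL/n\le26L^2\eta\le4/(\kappa\sqrt{C_0}),$$
and in particular $K\le n$. We rescale so that $\lambda_1=1$. By A.2, the rounding error in Lemma 2.3 remains at most $2/n$.

**Step 1: the eigenvalue and the Rayleigh quotient.** With probability $0.98$, the sample covariance is within $C\sqrt{d/n}$ of $\Sigma$ in spectral norm [24], and $\langle v_1,x_i\rangle^2$ and $y_i^2$ are at most $CL$ for all $i$. For $p\in\mathcal W_K$,
$$1+C\sqrt{d/n}\ \ge\ f_1(p)\ \ge\ \frac1n\sum_ip_i\langle v_1,x_i\rangle^2\ \ge\ 1-C\sqrt{d/n}-CKL/n .$$
The same bounds hold for $f_2(p)$ around $a$. For large $C_0$, Lemma 2.3 then gives
$$|\hat\lambda-1|\le\frac1{8\kappa},\qquad|\hat a-a|\le\frac1{8\kappa}.\tag{8}$$

**Step 2: the affine part of (5).** Let $U=\sum_{i\ne j}\langle g_i,g_j\rangle$ and $G_i=\sum_{j\ne i}g_j$. Then
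$$\ell(r)=U-\sum_ir_i\big(2\langle g_i,G_i\rangle+\|g_i\|^2\big).$$
The covariance of $g_i$ is at most $\mathbf I$. So $\mathbb EU=n(n-1)\|\mu\|^2$ and $\operatorname{Var}U\le4n^3\|\mu\|^2+2n^2d$.

For each unit vector $v$, $|\langle g_i,v\rangle|$ is the absolute value of a centered Gaussian with variance at most one. Also $g_i$ is independent of $G_i$. Hence, with probability $0.99$, for all $i$,
$$\|g_i\|^2\le C(d+L),\qquad\|G_i\|\le n\|\mu\|+C\sqrt{n(d+L)},\qquad|\langle g_i,G_i\rangle|\le C\sqrt L\,\|G_i\|.$$
Since $d\le n$, each coefficient of $\ell$ is at most $CL(n\|\mu\|+\sqrt{nd})$ in absolute value.

Apply Chebyshev's inequality to $U$, and then the arithmetic–geometric mean inequality. With probability $0.98$, for all $r\in[0,1]^n$ with $|r|\le K$,
$$\Big|\frac{\ell(r)}{n^2}-\|\mu\|^2\Big|\le\frac{\|\mu\|^2}2+C\,\frac{n\sqrt d+KL\sqrt{nd}+K^2L^2}{n^2}\le\frac{\|\mu\|^2}2+CL^4\alpha_{\rm stat}^2 .\tag{9}$$
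For $\tilde{\mathbb E}\in\mathcal S_K$, the vector $\tilde{\mathbb E}r$ lies in $[0,1]^n$ and has sum at most $K$. So (9) also holds for $\tilde{\mathbb E}\ell(r)$.

**Step 3: the ends of the ladder.** The choice $r=0$ is feasible in both (2) and (4). The bottom of either ladder is therefore at least $\min_{p\in\mathcal W_K}f_3(p)$. By (5) and (9), this is at least $\frac12\|\mu\|^2-CL^4\alpha_{\rm stat}^2$.

At the top we have $p=\mathbf1$, and it remains to bound the last term of (5).

- For (2), take a union bound over subsets and a net of the sphere, and use $\|\mu\|\le1$. With probability $0.99$, every Boolean $r$ with $|r|\le K$ satisfies
$$\Big\|\sum_ir_ig_i\Big\|^2\le CK(d+KL)\le Cn^2L^4\alpha_{\rm stat}^2 .$$
- For (4), write $g_i=t_ib+\Gamma^{1/2}z_i$, with $z_i$ standard normal, $\|b\|\le1$ and $\|\Gamma\|\le1$. With probability $0.98$, we have $\max_it_i^2\le CL$ and Theorem 6.1 holds. Then
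$$\Big\|\sum_ir_ig_i\Big\|^2\sqsubseteq2\Big(\sum_ir_it_i\Big)^2+2\Big\|\sum_ir_iz_i\Big\|^2\sqsubseteq CLK^2+CLKn\Big(\sqrt{d/n}+\rho(K/n)\Big).$$
Since $\rho(K/n)\le26L\rho(\eta)$, the right side is at most $Cn^2L^4\alpha_{\rm poly}^2$.

In both cases, for large $C_0$, Lemma 2.3 gives
$$\big|\hat q-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+\tau.\tag{10}$$
The failure probabilities, including those of the three releases, sum to less than $0.1$.

**Step 4: the certificate.** If line 4 returns, then (8) gives $a<1-1/(4\kappa)$. Lemma 2.2 then gives $s^2>1/(4\kappa)$, so $s\le\hat s=1\le2\kappa s$.

Otherwise (8) gives $a\ge1-3/(4\kappa)\ge5/8$, and hence $a-\lambda_2\ge1/(4\kappa)$. By Lemma 2.2, (8) and (10),
$$s\le4\kappa\|h\|\le4\kappa\sqrt{\pi(\hat q+\tau)}\le8\kappa\sqrt{\hat q/\hat\lambda+\tau}.$$
In the other direction, $\|\mu\|^2\le16s^2/(5\pi)$ and $\hat\lambda\ge15/16$. So $\hat q/\hat\lambda+\tau\le\frac94(s^2+\tau)$, which gives $\hat s\le12\kappa(s+\sqrt\tau)$. ∎

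## E Proof of Theorem 6.1

Let $Z$ be the matrix with rows $z_i$, and let $m=\sum_ir_iz_i$. By Lemma F.1 and Markov's inequality, with probability $0.995$,
$$\|Z\|^2\le Cn,\qquad\max_{i,c}z_{ic}^2\le CL,\qquad\max_{i\ne j}|\langle z_i,z_j\rangle|\le CL\sqrt d .$$
We use the identities $r_i=r_i^2$, $1-r_i=(1-r_i)^2$ and
$$K^2-|r|^2=(K-|r|)\Big(K+\sum_ir_i^2\Big).\tag{11}$$

The bound on $\|Z\|$ gives $\|m\|^2\sqsubseteq CnK$. The entrywise bounds give $\|m\|^2\sqsubseteq CL(dK+\sqrt dK^2)$. These cover the first two entries of $\rho$.

For the third entry, we show that for every vector $v$ of linear forms,
$$\sum_ir_i\langle z_i,v\rangle^2\sqsubseteq\Theta\|v\|^2,\qquad\Theta=CL\Big(\sqrt{nd}+\sqrt K\,(n^2+nd^2)^{1/4}\Big).\tag{12}$$
This suffices, because taking $v=m$ gives
$$2\|m\|^2=2\sum_ir_i\langle z_i,m\rangle\sqsubseteq\Theta|r|+\Theta^{-1}\sum_ir_i\langle z_i,m\rangle^2\sqsubseteq\Theta K+\|m\|^2 .$$

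### E.1 Reduction to one spectral norm

**Splitting the coordinates.** Let $I$ be a uniformly random subset of $[d]$. A prime denotes restriction to $I$, and a double prime restriction to its complement. With $T=\sum_ir_iz_i'z_i''^\top$,
$$\sum_ir_i\langle z_i,v\rangle^2=\sum_cv_c^2\sum_ir_iz_{ic}^2+4\,\mathbb E_I\big[v'^\top Tv''\big].$$
The first term is $\sqsubseteq CLK\|v\|^2$. For any $\theta>0$,
$$2v'^\top Tv''\sqsubseteq\theta\|v\|^2+\theta^{-1}\|T^\top v'\|^2 .$$

**Splitting the samples.** Let $S$ be a uniformly random subset of $[n]$. For $i\in S$ and $j\notin S$, let $B_{ij}=\langle z_i'',z_j''\rangle$. Define
$$O=\sum_{i\in S,\,j\notin S}r_ir_jB_{ij}\,z_i'z_j'^\top .$$
Then
$$\|T^\top v'\|^2=\sum_ir_i\|z_i''\|^2\langle z_i',v'\rangle^2+4\,\mathbb E_S\big[v'^\top Ov'\big].$$
The first term is $\sqsubseteq CLdn\|v\|^2$, by the bounds on $\|Z\|$ and on the entries of $Z$. For the second, completing the square and Lagrange's identity give
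$$2v'^\top Ov'\sqsubseteq\theta^2\|v\|^2+\theta^{-2}\|Ov'\|^2\sqsubseteq\theta^2\|v\|^2+\theta^{-2}\|O\|_F^2\|v\|^2 .$$
The polynomials being squared have degree at most three.

**Regrouping the indices.** Let $A$ and $A'$ be the Gram matrices of $(z_i')_{i\in S}$ and $(z_j')_{j\notin S}$. Define a matrix with rows and columns indexed by $S\times S^c$:
$$M_{(i,k),(l,j)}=B_{ij}B_{lk}A_{il}A'_{jk}.$$
Then $\|O\|_F^2=\sum M_{(i,k),(l,j)}(r_ir_k)(r_lr_j)$. So $\|M\|\,|r|^2-\|O\|_F^2$ is a sum of squares of quadratics. Together with (11), this gives
$$\|O\|_F^2\|v\|^2\sqsubseteq K^2\|M\|\,\|v\|^2 .$$

Let $\bar M=\mathbb E_{I,S}\|M\|$, and choose $\theta^2=Lnd+K\sqrt{\bar M}$. Combining the displays yields
$$\sum_ir_i\langle z_i,v\rangle^2\sqsubseteq C(LK+\theta)\|v\|^2 .$$
We show next that, for every fixed $I$ and $S$,
$$\mathbb E_Z\|M\|\le CL^4(n^2+nd^2).\tag{13}$$
By Markov's inequality, $\bar M$ then obeys a bound of the same form with probability $0.995$. Since $K\le\sqrt{Kn}$, this proves (12).

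### E.2 Proof of (13)

The matrices $A$, $A'$ and $B$ are independent. Let $d_1=|I|$, $B_{\max}=\max|B_{ij}|$, $\bar A=A-d_1\mathbf I$ and $\bar A'=A'-d_1\mathbf I$. Split $M$ into three parts according to
$$A_{il}A'_{jk}=\bar A_{il}\bar A'_{jk}+d_1\mathbf1\{i=l\}A'_{jk}+d_1\bar A_{il}\mathbf1\{j=k\}.$$
The second part is block diagonal in $i$. Each block is $d_1A'$ multiplied on both sides by a diagonal matrix of entries of $B$, so its norm is at most $dB_{\max}^2\|A'\|$. Likewise, the third part has norm at most $dB_{\max}^2\|\bar A\|$. By Lemma F.1, both have expectation at most $CL^2nd^2$.

**Decoupling the first part.** Let $\tilde z_i$ be independent copies of the $z_i'$. By Jensen's inequality, replacing $\bar A_{il}$ by $\langle z_i',z_l'\rangle-\langle\tilde z_i,\tilde z_l\rangle$ does not decrease the expected norm. This difference equals $\langle z_i^+,z_l^-\rangle+\langle z_i^-,z_l^+\rangle$, where $z^\pm=(z'\pm\tilde z)/\sqrt2$ are independent standard Gaussians.

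Treat $\bar A'$ in the same way. At the cost of a factor of four, it remains to bound
$$M^\circ=\sum_{i,l\in S}\ \sum_{j,k\notin S}\ \sum_{c,e\in I}\gamma^1_{ic}\gamma^2_{lc}\gamma^3_{je}\gamma^4_{ke}\,B_{ij}B_{lk}\,E_{(i,k),(l,j)},$$
where the $\gamma$'s are independent standard normals and $E$ denotes a matrix unit.

**The flattenings.** We apply Lemma F.2 conditionally on $B$. A flattening assigns each of the pairs $(i,c)$, $(l,c)$, $(j,e)$, $(k,e)$ to the rows or to the columns. In addition, $i$ and $k$ always index rows, and $l$ and $j$ always index columns. Call an index *shared* if it occurs on both sides.

After removing zero rows and columns and reordering, the flattening is a Kronecker product of four factors:

- The $(i,j)$ factor has entries $B_{ij}$. Its norm is at most $\|B\|$, $\sqrt nB_{\max}$ or $B_{\max}$ when zero, one or two of these indices are shared, respectively.
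- The $(k,l)$ factor satisfies the same bounds.
- The $c$ factor is an identity matrix if $c$ is shared. Otherwise it is an all-ones vector of norm at most $\sqrt d$. In that case $(i,c)$ and $(l,c)$ are on the same side, so $i$ or $l$ is shared.
- The $e$ factor behaves in the same way, with $j$ or $k$ shared.

Charge each factor $\sqrt d$ to the shared index that it forces. The factors for $c$ and $e$ are charged to different indices. Every flattening therefore has norm at most
$$\max\big\{\|B\|,\ \sqrt{nd}\,B_{\max},\ dB_{\max}\big\}^2\le\|B\|^2+nd\,B_{\max}^2 .$$
By Lemma F.1, this has expectation at most $C(n^2+L^2nd^2)$. Lemma F.2 contributes a further factor $CL^2$, which proves (13). ∎

## F Technical lemmas

**Lemma F.1** (Gaussian estimates, see [24]). Let $Z\in\mathbb R^{n\times d}$ have i.i.d. standard normal entries and rows $z_i$, with $d\le n$. Then
$$\mathbb E\|Z\|^4\le Cn^2,\qquad\mathbb E\max_{i,c}z_{ic}^2\le CL,\qquad\mathbb E\max_{i\ne j}\langle z_i,z_j\rangle^2\le CL^2d .$$

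**Lemma F.2** (Iterated noncommutative Khintchine inequality [25, 26]). Let $\gamma^1,\dots,\gamma^4$ be independent standard Gaussian vectors. Let $Y=\sum_{\mathbf s}\gamma^1_{s_1}\gamma^2_{s_2}\gamma^3_{s_3}\gamma^4_{s_4}C_{\mathbf s}$ for fixed matrices $C_{\mathbf s}$, and suppose all vector and matrix dimensions are at most $N\ge2$. For $F\subseteq[4]$, define the flattening
$$Y_F=\sum_{\mathbf s}\Big(\bigotimes_{t\in F}e_{s_t}\Big)\otimes\Big(\bigotimes_{t\notin F}e_{s_t}^\top\Big)\otimes C_{\mathbf s}.$$
Then $\mathbb E\|Y\|\le C(\log N)^2\max_F\|Y_F\|$.

**Lemma F.3** (Marton [27]). Let $\mathbb P$ be a product of $n$ probability measures, and let $\Psi$ be $\ell$-Lipschitz in Hamming distance. For every $\mathbb Q$,
$$|\mathbb E_{\mathbb Q}\Psi-\mathbb E_{\mathbb P}\Psi|\le\ell\sqrt{n\,\mathrm{KL}(\mathbb Q\|\mathbb P)/2}.$$

**Lemma F.4.** Let $\varrho$ be the inner product of two independent uniform unit vectors in $\mathbb R^{d'}$. Then $0\le\mathbb E\varrho^j\le(j/d')^{j/2}$ for $j\ge1$, and $\mathbb Ee^{t\varrho}\le e^{t^2/(2d')}$ for all $t$. For $0\le t<d'/2$, we have $\mathbb Ee^{t\varrho^2}\le(1-2t/d')^{-1/2}$.

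*Proof.* The odd moments vanish, and $\mathbb E\varrho^{2k}=(2k-1)!!/\big(d'(d'+2)\cdots(d'+2k-2)\big)$. Each moment is thus at most that of $\mathcal N(0,1/d')$. Expanding the exponentials gives the remaining claims. ∎
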